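# Sharp Learning Curves for Adversarial Ramp Fitting under Every Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much adversarial ramp fitting overfits a Gaussian mixture, for every covariance spectrum, dimension and window width. Width zero, which is direct minimization of the robust training error, is included. Up to constant factors and an additive $1/n$, the expected excess risk of every global empirical minimizer equals the solution of one explicit spectral equation, whenever that solution is at most one. For eigenvalues decaying like $j^{-\alpha}$, robust error minimization has rate $n^{-\alpha/(1+\alpha)}$ for $1<\alpha<2$, rate $n^{-2/3}\log n$ at $\alpha=2$, and rate $n^{-2/3}$ beyond. For comparable eigenvalues and narrow windows, we also obtain exact constants: the sandwich covariance is replaced by an explicit mixture of ridge-regularized sandwiches. For well-conditioned covariance in that regime, a polynomial-time algorithm reaches the global training minimum up to any fixed fraction of the excess risk.

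## 1 Introduction

A classifier fitted with a bounded loss can lower its training error by moving along noise directions. Wang, Wang and Chen [1] computed the price of this movement for the adversarial ramp loss, with fixed dimension, a fixed window and isotropic principal covariance. They left anisotropy and growing dimension open, and their solver has no global guarantee. Their variance also diverges like $1/\gamma$ as the window width $\gamma$ shrinks, so it does not describe minimization of the robust error itself.

We show that one equation governs all these cases. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the noise covariance conditional on the optimal margin. The excess risk has the order of the solution $\rho$ of

$$
\rho=\sum_j\min\left\{\frac{\lambda_j}{n(\gamma+\rho)},\ \Big(\frac{\lambda_j}{jn^2}\Big)^{1/3}\right\}.\tag{1}
$$

The first entry is the classical variance, with the window widened by the excess risk. The second is a cube-root cost that depends on both the size and the rank of an eigenvalue. There are three main results.

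1. **Matching bounds for every spectrum.** Equation (1) bounds the expected excess risk from above and below, with no logarithmic gap and no restriction on dimension (Theorem 1, Corollaries 1–2).
2. **Exact anisotropic efficiency.** When many eigenvalues are comparable and the window is narrow, we give the leading constants of the minimum training loss and of every bounded quadratic form in the estimation error (Theorem 2).
3. **Global fitting in polynomial time.** For well-conditioned covariance, an algorithm that does not know the population parameters approaches this minimum (Theorem 3).

**Related Work.** Kim and Pollard [2] established cube-root asymptotics in fixed dimension. Mukherjee et al. [3] bounded the error of the maximum score estimator by $(d/n)^{1/3}$ up to a logarithm. Sabato et al. [4] characterized the sample size of margin learning at fixed accuracy by a spectral quantity, and Dan et al. [5] gave minimax rates for robust Gaussian classification. These results do not determine the learning curve of the empirical minimizer for a given spectrum.

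Nonconvex losses have been analyzed for $n\asymp d$ under stability conditions [6, 7], and more recently through variational formulas [8, 9] and algorithmic thresholds [10]. Here the window may shrink with $n$, and $d/n$ may tend to zero or, in Theorem 1, to infinity.

The Gaussian field behind Theorem 2 belongs to a family studied in [11, 12, 13]. Our upper bound adapts Guerra's hierarchical comparison [14]. The matching construction follows incremental message passing [15, 16], with Bolthausen's conditioning [17] and a gradual revelation of the data suggested by Huang and Sellke [18]. We also use chaining on ellipsoids [19] and Slepian–Stein interpolation [20].

## 2 Model and Population Structure

Let $Y$ be a uniform sign and $X\mid Y\sim N(Y\mu,\Sigma)$ in $\mathbb R^{d+1}$, with $\Sigma\succ0$. Then $S=YX\sim N(\mu,\Sigma)$. Fix an attack budget $\varepsilon$ and a width $\gamma\ge0$. With $\Theta$ uniform on $[\varepsilon,\varepsilon+\gamma]$, define

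$$
\ell_w(S)=\mathbb P_\Theta(w^\top S\le\Theta),\qquad R(w)=P\ell_w,\qquad R_n(w)=P_n\ell_w .
$$

For unit $w$, this is the adversarial ramp loss of [1]. At $\gamma=0$ it is the robust misclassification indicator. We minimize over the unit sphere, since radius $B$ only replaces $\gamma$ by $\gamma/B$. Put $R^\star=\min R$ and $\mathcal E=R-R^\star$. The *tolerance* of a measurable unit vector $\widehat w$ is $R_n(\widehat w)-\inf R_n$.

Throughout, assume

$$
\Sigma\preceq C_0I,\qquad \mu\mu^\top\preceq C_0\Sigma,\qquad \varepsilon\ge C_0^{-1},\qquad \|\mu\|\ge\varepsilon+\gamma/2+C_0^{-1}.\tag{2}
$$

Constants $c,C$, and those implicit in $\asymp$, depend only on $C_0$. No lower bound is placed on the smallest eigenvalue. The hypotheses of [1, Theorem 1] imply (2), uniformly in both block dimensions and in the positive tail variance. Write $\|h\|_\Sigma^2=h^\top\Sigma h$.

**Lemma 1 (Population Geometry).** *The minimizer $w^\star$ is unique, $\sigma_\star=\|w^\star\|_\Sigma\ge c$, and $\mathcal E(w)\asymp\|w-w^\star\|^2$ on the sphere. Put $\beta=\Sigma w^\star/\sigma_\star^2$ and $\Gamma=\Sigma-\sigma_\star^2\beta\beta^\top$. For some $\bar e\in[\varepsilon,\varepsilon+\gamma]$,*

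$$
S=\bar e\,w^\star+\beta V+N,\qquad V=w^{\star\top}S-\bar e,\tag{3}
$$

*where $N\sim N(0,\Gamma)$ is independent of $V$ and $\mathbb EV\ge0$. For $\theta\perp w^\star$,*

$$
(\theta^\top\beta)^2+\|\theta\|_\Sigma^2\le C\,\theta^\top\Gamma\theta.\tag{4}
$$

*Proof.* With $g_0$ standard normal, $R(w)=\mathbb P(\Theta+\|w\|_\Sigma g_0\ge w^\top\mu)$. Testing $\mu/\|\mu\|$ gives $R^\star\le1/2-c$. Any minimizer therefore has $w^{\star\top}\mu>\varepsilon+\gamma/2$. By (2), $\sigma_\star\ge c$ and $R^\star\ge c$.

Let $p$ be the density of $w^{\star\top}S$, and set $\bar e=\mathbb E[\Theta p(\Theta)]/\mathbb Ep(\Theta)$. The center of the window lies below $w^{\star\top}\mu$, so $\bar e\le w^{\star\top}\mu$. The gradient of $R$ at $w^\star$ is a negative multiple of $\mu-(w^{\star\top}\mu-\bar e)\beta$. Stationarity gives

$$
\mu-(w^{\star\top}\mu-\bar e)\beta=\bar e\,w^\star,\tag{5}
$$

and Gaussian regression gives (3). For $h=\theta-(\theta^\top\beta)w^\star$, we have $h^\top\mu=-\bar e\,\theta^\top\beta$ and $\|h\|_\Sigma^2=\theta^\top\Gamma\theta$. Thus (2) implies (4).

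We use the following theorem [21, 22]: if $\xi$ has a symmetric log-concave density, every quantile of $a^\top\xi$ above the median is a convex function of $a$. It shows that the $(1-R^\star)$-quantile $y(\sigma)$ of $\Theta+\sigma g_0$ is convex and even in $\sigma$. This is immediate when $\gamma=0$. Hence $w\mapsto w^\top\mu-y(\|w\|_\Sigma)$ is concave. It vanishes at $w^\star$, where implicit differentiation and (5) give the gradient $\bar e\,w^\star$. For unit $w$, it follows that

$$
w^\top\mu\le y(\|w\|_\Sigma)-\tfrac12\varepsilon\|w-w^\star\|^2 .
$$

The variable $\Theta+\|w\|_\Sigma g_0$ is symmetric and unimodal, has bounded variance, and has mass $R^\star\ge c$ beyond this quantile. Its density is therefore at least $c$ between its median and the quantile. So $\mathcal E(w)\ge\min\{c\|w-w^\star\|^2,\,1/2-R^\star\}$, which also proves uniqueness. Stationarity and bounded second derivatives near $w^\star$ give the upper bound. ∎

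For small $\theta\perp w^\star$, we use the chart

$$
w(\theta)=\frac{(1-\theta^\top\beta)w^\star+\theta}{\nu_\theta}=w^\star+\theta+O(\|\theta\|^2),
$$

where $\nu_\theta$ normalizes. Put $K=\Theta-\bar e$. By (3),

$$
\ell_{w(\theta)}=\mathbb P_\Theta(V+\theta^\top N\le K_\theta),\qquad K_\theta=\nu_\theta K+\bar e(\nu_\theta-1+\theta^\top\beta).\tag{6}
$$

The last term of $K_\theta$ equals $\bar e\|\theta\|^2/2+O(\|\theta\|^3)$. Let $f$ be the density of $V$. Since $\mathbb E[Kf(K)]=0$, Taylor expansion of (6) gives

$$
\mathcal E(w(\theta))=\tfrac12\theta^\top H\theta+O(\gamma\|\theta\|^2+\|\theta\|^3),\qquad H=\varepsilon f(0)I+f'(0)\Gamma.\tag{7}
$$

Here $f(0)\asymp1$ and $0\le f'(0)\le C$. We regard $\Gamma$ and $H$ as operators on $w^{\star\perp}$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $\Gamma$ interlace those of $\Sigma$.

## 3 Sharp Rates and Exact Efficiency

Define

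$$
F(s)=\sum_{j\le d}\min\left\{\frac{\lambda_j}{ns},\ \Big(\frac{\lambda_j}{jn^2}\Big)^{1/3}\right\}.
$$

The function $F$ is nonincreasing, and $sF(s)$ is nondecreasing. Equation (1) reads $\rho=F(\gamma+\rho)$ and has a unique positive solution.

**Theorem 1 (Learning Curve).** *Assume (2) and $\rho\le1$. Every estimator with tolerance at most $c\rho$ satisfies*

$$
c\rho-C/n\ \le\ \mathbb E\,\mathcal E(\widehat w)\ \le\ C(\rho+1/n).
$$

*The same bounds hold for $\mathbb E\|\widehat w-w^\star\|^2$ and for $R^\star-\mathbb E\inf R_n$.*

For exact constants, let the model vary with $n$ at fixed $C_0$. Put $\lambda=\lambda_1$ and $\delta=(\lambda^2d/n)^{1/3}$, and assume

$$
\lambda\le C_0\lambda_d,\qquad d\to\infty,\qquad d/(n\lambda)\to0,\qquad\gamma\le C_0\delta.\tag{8}
$$

The common scale $\lambda$ may tend to zero. Define

$$
J(t)=f(0)\,\frac{1-e^{-\gamma^2/(4t)}}{\gamma^2\sqrt{\pi t}},
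$$

which is read as $f(0)/(4\sqrt\pi\,t^{3/2})$ at $\gamma=0$. Set

$$
\mathcal M=\frac12\int_0^\infty\min_{z\ge0}\Big\{z+\frac{J(t)}n\operatorname{tr}\big[\Gamma(H+z\Gamma)^{-1}\big]\Big\}\,dt,\tag{9}
$$

$$
\mathcal C=\frac1n\int_0^\infty J(t)\,(H+z_t\Gamma)^{-1}\,\Gamma\,(H+z_t\Gamma)^{-1}\,dt,\tag{10}
$$

where $z_t$ is the minimizer in (9) and $\mathcal Cw^\star=0$.

**Theorem 2 (Exact Constants).** *Under (2) and (8), $\mathcal M\asymp\rho$ and*

$$
R_n(w^\star)-\inf R_n=(1+o_p(1))\,\mathcal M .
$$

*If $\widehat w$ has tolerance $o_p(\mathcal M)$, then for every deterministic sequence of symmetric matrices with $\|M\|\le1$,*

$$
(\widehat w-w^\star)^\top M(\widehat w-w^\star)=\operatorname{tr}(M\mathcal C)+o_p(\mathcal M).
$$

*In particular, $\mathcal E(\widehat w)=\frac12\operatorname{tr}(H\mathcal C)+o_p(\mathcal M)$.*

Setting $z_t\equiv0$ in (10) would give $f(0)H^{-1}\Gamma H^{-1}/(n\gamma)$, the narrow-window form of the sandwich covariance in [1]. In fact $z_t>0$ for small $t$, which keeps $\mathcal C$ finite at $\gamma=0$.

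**Theorem 3 (Global Fitting).** *Assume (2), (8) and $\Sigma\succeq I/C_0$. For every $\eta>0$, a randomized polynomial-time algorithm, given the sample, $\varepsilon$ and $\gamma$, returns a unit vector with tolerance at most $\eta\mathcal M$ with probability tending to one.*

Running time is measured in real arithmetic. Gaussian sampling, eigendecomposition and one-dimensional numerical operations count as polynomial-time primitives.

## 4 Proof of Theorem 1

We first bound the local empirical process. We then build a vector whose training loss beats that of $w^\star$ by $c\rho$. No vector very close to $w^\star$ can do this, which forces the minimizer away.

**Two Increment Bounds.** Write $\omega_s(y)=\min\{\sqrt y,\,y/\sqrt s\}$, with $\omega_0(y)=\sqrt y$.

**Lemma 2.** *Fix $w,w'\in\mathbb R^{d+1}$ and $x\ge1$. Each statement holds with probability at least $1-3e^{-x}$.*

*(i) With $y=\|w-w'\|_\Sigma$,*

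$$
|(P_n-P)(\ell_w-\ell_{w'})|\le C\big\{\omega_\gamma(y)\sqrt{x/n}+\min(1,y/\gamma)\,x/n\big\}.
$$

*(ii) Fix a matrix $D$ and $s>0$ with $\gamma\le s\le C$. Put $a=s+x/n$ and $\Xi=s^{-2}\{a\|D^\top\Sigma D\|+\operatorname{tr}(D^\top\Sigma D)/n\}$. Then*

$$
\sup_{\|v\|\le1}(P_n+P)|\ell_{w+Dv}-\ell_w|\le C\big\{\min(a,\,s\sqrt{a\Xi}/\gamma)+\Xi\big\}.
$$

*Proof.* Let $W=w^\top S$ have density $p_w$ and standardized value $\zeta$, with $\zeta=0$ if $w=0$. By (2), $W\ge\varepsilon/2$ implies $\|w\|_\Sigma^{-1}\le C(1+|\zeta|)$. Hence

$$
p_w(W)(1+|\zeta|)^q\le(C\sqrt q)^q\qquad(W\ge\varepsilon/2,\ q\ge1).\tag{11}
$$

Given $W$, the variable $\Delta=h^\top S$ is Gaussian. Its variance is at most $\|h\|_\Sigma^2$, and its mean is at most $C\|h\|_\Sigma(1+|\zeta|)$ in absolute value.

For (i), take $h=w'-w$ and $w_t=w+th$. A threshold $b\ge\varepsilon$ lies between the two margins with probability

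$$
\int_0^1p_{w_t}(b)\,\mathbb E\big[|\Delta|\mid w_t^\top S=b\big]\,dt\le Cy .
$$

Thus the loss difference is bounded by one and has second moment at most $Cy$. If $y\le\gamma$, integrating the derivative of the ramp along $w_t$ and using (11) gives $\mathbb E|\ell_w-\ell_{w'}|^q\le\gamma(Cy\sqrt q/\gamma)^q$. Bernstein's inequality applies in both cases.

For (ii), take $h=Dv$ and $\psi=\min\{1,4s^2/(W-\varepsilon)^2\}$. If $|W-\varepsilon|>2s$, the loss changes only when $|\Delta|\ge|W-\varepsilon|/2$. Therefore

$$
|\ell_{w+h}-\ell_w|\le\psi\min(1,|\Delta|/\gamma)+\psi\Delta^2/s^2.\tag{12}
$$

We have $\mathbb E\psi(1+\zeta^2)^q\le s(Cq)^q$, by (11) and the bound $\psi\le Cs^2$ on $W<\varepsilon/2$. Bernstein's inequality gives $P_n\psi(1+\zeta^2)\le Ca$.

Now condition on all $W_i$, and consider the Gaussian matrix with rows $\sqrt{\psi_i}\,D^\top(S_i-\mathbb E[S_i\mid W_i])$. By Chevet's inequality and Gaussian concentration, its squared norm is at most

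$$
C\Big\{\|D^\top\Sigma D\|\Big(\sum_i\psi_i+x\Big)+\operatorname{tr}(D^\top\Sigma D)\Big\}.
$$

Adding the conditional means gives $\sup_vP_n\psi\Delta^2\le Cs^2\Xi$. The corresponding bounds for $P$ follow from (11). Apply Cauchy–Schwarz in (12). ∎

**Local Modulus.** Put $\bar\rho=\max(\rho,1/n)$ and

$$
\Omega(r)=\sup\{|(P_n-P)(\ell_w-\ell_{w^\star})|:\|w\|=1,\ \|w-w^\star\|\le r\}.
$$

For $2^m\le d$ and a given $s$, define

$$
\lambda_{(m)}=\lambda_{2^m},\quad b_m=\frac{2^m\lambda_{(m)}}{ns},\quad g_m=\Big(\frac{4^m\lambda_{(m)}}{n^2}\Big)^{1/3},\quad F_m=\min(b_m,g_m).
$$

The summands of $F(s)$ are nonincreasing in $j$, so $\sum_mF_m\asymp F(s)$.

**Lemma 3.** *For $u\ge1$, each of the following holds with probability at least $1-e^{-u}$.*

*(a) $\Omega(r)\le Cu\,r\sqrt{\bar\rho}$, for a given $r\in[\sqrt{\bar\rho},4]$.*

*(b) $\Omega(\eta^4\sqrt\rho)\le Cu\,\eta\rho$, for a given $\eta\le1$ with $\eta\rho\ge1/n$.*

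*Proof.* Take $s$ with $\max(\gamma,1/n)\le s\le C$ and $r\le s\sqrt n$. Let $2^L\le ns<2^{L+1}$, and put $\bar F=F(s)+1/n$.

Write $w-w^\star=-\alpha w^\star+\sum_m\theta_m$, where $0\le\alpha\le r^2$ and $\theta_m$ lies in the span of the eigenvectors with indices in $[2^m,2^{m+1})$. Let $r_m$ be the smallest number in $\{r2^{-j}:0\le j\le m\}$ that is at least $\|\theta_m\|$. Then $\sum_mr_m^2\le6r^2$.

Define $\pi_l(w)$ as follows. Round $\alpha$ to accuracy $r^22^{-4l}$, round each $\theta_m$ with $m\le l$ to accuracy $r_m2^{-4(l-m)}$, and delete the other blocks. Put $\pi_{-1}=w^\star$. The logarithm of the number of values of $\pi_l$ is at most $C\sum_{m\le l}2^m(l-m+1)\le C2^l$. By (4),

$$
\|\pi_l-\pi_{l-1}\|_\Sigma\le C\Big(r^22^{-4l}+\sum_{m\le l}2^{-4(l-m)}\sqrt{\lambda_{(m)}}\,r_m\Big).
$$

Apply Lemma 2(i) to all links with $l\le L$, using $x=Cu2^l$. If $s=\gamma$, its second term is at most $C\sqrt u$ times its first. If $s>\gamma$, use $\omega_\gamma\le\omega_s+\sqrt s$; the additional terms sum to at most $Cus$.

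The function $\omega_s$ is subadditive, and $\omega_s(ty)\le\sqrt t\,\omega_s(y)$ for $t\le1$. The main terms therefore sum to at most $Cu$ times

$$
\frac r{\sqrt n}+\sum_m\min\{r_mb_m^{1/2},\,r_m^{1/2}g_m^{3/4}\}\le C\big(r\bar F^{1/2}+r^{1/2}\bar F^{3/4}\big),
$$

where the last step is Hölder's inequality.

The remainder $w-\pi_L(w)$ has the form $Dv$ with $\|v\|\le1$. Here $D$ multiplies $w^\star$ by $Cr^22^{-4L}$ and block $m$ by $Cr2^{-4(L-m)_+}$. Apply Lemma 2(ii) at every value of $\pi_L$, with $x=Cu2^L$. Then $a\le Cus$. Since $r^2\le ns^2$ and $b_m2^{m-L}\asymp g_m^3/s^2$,

$$
\Xi\le Cu\frac{r^2}s\Big(\frac1n+\sum_m\min\{b_m,\,g_m^3/s^2\}\Big)\le Cu\,\Xi_0,\qquad\Xi_0=r^2\Big(\frac{\bar F}s+\frac{\bar F^3}{s^3}\Big).
$$

Combining the bounds gives

$$
\Omega(r)\le Cu\Big(r\bar F^{1/2}+r^{1/2}\bar F^{3/4}+\Xi_0+s\mathbf 1_{s>\gamma}+\sqrt{s\Xi_0}\,\mathbf 1_{s=\gamma}\Big).
$$

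For (a), take $s=\max(\gamma,r\sqrt{\bar\rho})$, so that $\bar F\le3\bar\rho\le3s$. For (b), take $s=\max(\gamma,\eta\rho)$, so that $\bar F\le3\rho/\eta$ and $\bar F/s\le3/\eta^2$. Substitution proves both claims. ∎

**Upper Bound.** Apply Lemma 3(a) at the radii $r_j=2^j\sqrt{\bar\rho}\le4$, with deviation parameters $u+j$. Suppose the tolerance is at most $\bar\rho$ and $r_{j-1}<\|\widehat w-w^\star\|\le r_j$. Lemma 1 gives $cr_j^2\le\Omega(r_j)+\bar\rho$, so $2^j\le Cu$. With probability at least $1-2e^{-u}$, therefore,

$$
\|\widehat w-w^\star\|^2\le Cu^2\bar\rho,\qquad R_n(w^\star)-R_n(\widehat w)\le Cu^2\bar\rho.\tag{13}
$$

Integration in $u$ proves the upper bounds.

**An Overfitting Vector.** We claim that

$$
R^\star-\mathbb E\inf R_n\ge c_1\rho\qquad(n\ge2,\ 1/n\le\rho\le1).\tag{14}
$$

Take $s=\gamma+\rho$, so that $\sum_mF_m\asymp\rho$. Call $m$ *dominant* if $F_l\le2^{(l-m)/4}F_m$ for all $l\ge m$. For any $m$, a maximizer $m'\ge m$ of $2^{-l/4}F_l$ is dominant and satisfies $F_m\le2^{-(m'-m)/4}F_{m'}$. Dominant indices therefore carry total mass at least $c\rho$.

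Put $\tilde y_m=nF_m^2/2^m$ and $y_m=2^m\lambda_{(m)}/(nF_m)=\max(s,\tilde y_m)$. If $m$ is dominant and $l\ge m$, then $\tilde y_l\le2^{-(l-m)/2}\tilde y_m$. Hence

$$
\sum_{l\ge m}\lambda_{(l)}F_l=\sum_{l\ge m}y_l\tilde y_l\le Cy_m^2.\tag{15}
$$

Let $Z$ be the standard Gaussian matrix with rows $\Gamma^{-1/2}N_i$, written in the eigenbasis. Let $Z_m$ consist of its columns with $2^{m-1}<j\le2^m$. There are $k_m\ge2^{m-1}$ such columns, and their eigenvalues are at least $\lambda_{(m)}$.

Fix a small $\eta$ and put $\tau_m=\eta\sqrt{\lambda_{(m)}F_m}$. Start from $B=(V_i)_{i\le n}$. For each dominant $m$, in increasing order, perform these steps.

1. Let $a_m$ be the unit vector proportional to the indicator of $\{i:|B_i|\le C_1y_m\}\cup\{n\}$.
2. Put $g=Z_m^\top a_m$ and $x_m=\tau_mg/\|g\|$. Then $Z_mx_m=\tau_m(\|g\|a_m+\xi^\perp)$, with $\xi^\perp$ standard Gaussian on $a_m^\perp$.
3. Let $\chi$ be $\|g\|$ times the first coordinate of an independent uniform unit vector in $\mathbb R^{k_m}$. Put $\xi_m=\xi^\perp+\chi a_m$ and $D_m=\|g\|-\chi\ge0$. Add $\tau_m\xi_m$ to $B$.

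Given the past, $g/\|g\|$, $\xi_m$ and $\|g\|^2-\chi^2$ are independent. Their laws are uniform, $N(0,I_n)$ and chi-squared with $k_m-1$ degrees of freedom. The coordinates of $B$ are therefore independent Gaussian random walks.

Let $x$ have blocks $x_m$, with all other coordinates zero, and put $\theta=\Gamma^{-1/2}x$. Then $\|\theta\|^2\le C\eta^2\rho$, and at the end

$$
V_i+\theta^\top N_i=B_i+\Pi_i,\qquad\Pi_i=\sum_m\tau_mD_ma_{m,i}\ge0 .
$$

The vector $\theta$ is a function of the directions $g/\|g\|$, so it is independent of $(B,\Pi)$. By (6) and Lemma 1,

$$
\mathbb P(B_i\le K_\theta)=\mathbb ER(w(\theta))\le R^\star+C\eta^2\rho.\tag{16}
$$

Choose $C_2$ with $|K_\theta|+s\le C_2s$. Fix $i<n$ and condition on the final value $B_i=b$, where $|b|\le C_2s$. For each dominant $m$, the following three events occur together with probability at least $c$.

- Coordinate $i$ is selected in step 1, and $|\xi_{m,i}|\le C_1$. For large $C_1$, this has probability at least $1/2$ by (15) and Gaussian conditioning.
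- At most $Cny_m$ coordinates are selected. This follows from Markov's inequality for the other walks, since $ny_m\ge1$.
- $\chi\in[-2,-1]$ and $\|g\|^2\ge ck_m$. Indeed, given walk $i$ and the earlier steps, $\chi=a_m^\top\xi_m$ is Gaussian with bounded mean and variance in $[1/2,1]$.

On these events,

$$
\tau_mD_ma_{m,i}\ge c\tau_m\sqrt{2^m/(ny_m)}=c\eta F_m .
$$

Truncate each summand of $\Pi_i$ at this level. The mean of the truncated sum is at least a fixed fraction of its maximum, so $\mathbb P(\Pi_i\ge c\eta\rho\mid B_i=b)\ge c$.

The density of $B_i$ is at least $c$ on $[-C_2s,C_2s]$. Thus $\mathbb P(B_i\le K_\theta<B_i+\Pi_i)\ge c\eta\rho$. Together with (16), this gives

$$
\mathbb ER_n(w(\theta))\le R^\star+C\eta^2\rho-c\eta\rho .
$$

A small fixed $\eta$ proves (14).

**Lower Bound.** Let $\Lambda=R_n(w^\star)-R_n(\widehat w)$. If the tolerance is at most $c_1\rho/2$, then (14) gives $\mathbb E\Lambda\ge c_1\rho/2$. Choose $\eta$ in Lemma 3(b) so that $\mathbb E\Omega(\eta^4\sqrt\rho)\le c_1\rho/4$. We may assume $\eta\rho\ge1/n$, since otherwise the claimed lower bounds are trivial. Then

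$$
\mathbb E\big[\Lambda_+;\ \|\widehat w-w^\star\|>\eta^4\sqrt\rho\big]\ge c_1\rho/4 .
$$

By (13), $\mathbb E\Lambda_+^2\le C\rho^2$. Cauchy–Schwarz shows that the displayed event has probability at least $c$. Lemma 1 completes the proof. ∎

## 5 Proof of Theorem 2

We bound the training gain by a Gaussian comparison, attain the bound by an explicit iteration, and then perturb the curvature to locate the minimizer.

**Scaling.** Put

$$
\rho_0=\frac{\delta^2}\lambda=\sqrt{\frac{\delta d}n},\qquad\kappa=\frac{\rho_0}\delta=\frac d{n\rho_0}\to0 .
$$

Equation (1) gives $\rho\asymp\rho_0$. Also $\rho_0\to0$ and $n\rho_0\to\infty$. Write $\theta=\delta\Gamma^{-1/2}x$ and $A=\lambda\Gamma^{-1/2}H\Gamma^{-1/2}$, so that $cI\preceq A\preceq CI$. By (7), uniformly for bounded $x$,

$$
\frac{R_n(w^\star)-R_n(w(\theta))}{\rho_0}=\mathcal G(x)-\tfrac12x^\top Ax+o(1),\qquad\mathcal G(x)=\frac{(P-P_n)(\ell_{w(\theta)}-\ell_{w^\star})}{\rho_0}.\tag{17}
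$$

Let $k_t$ be the density of $K/\delta+\sqrt t\,g_0$, and put $q(t)=f(0)\int k_t^2$. In this section, $J$ denotes $-q'=f(0)\int(k_t')^2$. This is the function of Section 3 with $\gamma/\delta$ in place of $\gamma$.

With $\chi_j(z)=d^{-1}\operatorname{tr}(A+z)^{-j}$, a change of variables gives

$$
\mathcal M/\rho_0=\mathfrak m(A):=\frac12\int_0^\infty\min_{z\ge0}\{z+J(t)\chi_1(z)\}\,dt\asymp1 .
$$

The integrand is at most $C\min(t^{-3/4},t^{-3/2})$. Define $t_c$ by $J(t_c)\chi_2(0)=1$. The minimizer, again written $z_t$, vanishes for $t\ge t_c$ and solves $J(t)\chi_2(z_t)=1$ otherwise. By passing to subsequences, we assume that $f(0)$, $\gamma/\delta$ and the spectral distribution of $A$ converge.

**Equicontinuity.** For fixed $L$ and small $\eta$, with probability tending to one,

$$
\sup|(P_n-P)(\ell_w-\ell_{w'})|\le C_L\,\rho_0\sqrt{\eta\log(1/\eta)}.\tag{18}
$$

The supremum is over $w,w'\in\mathbb R^{d+1}$ within $\Sigma$-distance $L\delta$ of $w^\star$ and $\eta\delta$ of each other.

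It suffices to prove this for the loss of width zero, because

$$
\ell_w=\mathbb E_\Theta\mathbf 1\{(\varepsilon w/\Theta)^\top S\le\varepsilon\}
$$

and $\gamma=O(\delta)$. Nets of mesh $2^{-j}\delta$ have logarithmic size at most $C_Ldj$. Chain from mesh $\eta\delta$ down to mesh $s\asymp\kappa^2\delta$. Lemma 2(i) bounds the sum of the links by $C_L\rho_0\{\sqrt{\eta\log(1/\eta)}+\kappa\log^2\kappa\}$. Lemma 2(ii), with $D=s\Sigma^{-1/2}$, bounds the remainder by $C_L\rho_0\kappa\log(1/\kappa)$. This proves (18).

**Gaussian Replacement.** We next prove that, for every fixed $L$,

$$
\sup_{\|x\|\le L}\{\mathcal G(x)-\tfrac12x^\top Ax\}\le\mathfrak m(A)+o_p(1).\tag{19}
$$

The argument applies to any deterministic $A$ with $cI\preceq A\preceq CI$. By (18), we may restrict $x$ to a net $\mathcal N$ that lies on finitely many spheres and has $\log|\mathcal N|=O(d)$.

On $\mathcal N$, write $\mathcal G=\sum_iW_i$ with independent centered terms. They satisfy $\|W_i\|_\infty\le2/(n\rho_0)$ and $\mathbb E|W_i(x)|^3=O(\delta/(n\rho_0)^3)$. Let $G$ be the centered Gaussian vector with the same covariance as $\mathcal G$.

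Replace the penalized maximum by its soft maximum at inverse temperature $b=d\kappa^{-1/4}$, at cost $o(1)$. Let $\Phi$ be a fixed smooth step function of this soft maximum. With $\pi_x$ the Gibbs weights,

$$
|\nabla^3\Phi[u,v,w]|\le Cb^2\sum_x\pi_x\big(|u_x|^3+|v_x|^3+|w_x|^3\big).
$$

Along $X_\tau=\sqrt\tau\,\mathcal G+\sqrt{1-\tau}\,G$, Gaussian integration by parts gives

$$
\frac d{d\tau}\mathbb E\Phi(X_\tau)=\frac12\sum_i\mathbb E\big\{\tau^{-1/2}\nabla\Phi(X_\tau)[W_i]-\nabla^2\Phi(X_\tau)[W_i',W_i']\big\},
$$

where $W_i'$ is an independent copy of $W_i$.

Expand both terms around $X_\tau-\sqrt\tau W_i$. The first-order term has mean zero, and the second-order terms cancel. Since $b\|W_i\|_\infty\to0$, the Gibbs weights in the remainders are at most twice those at the expansion point, which are independent of $W_i,W_i'$. The derivative is therefore $O(nb^2\delta/(n\rho_0)^3)=O(\sqrt\kappa)$.

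By Gaussian concentration, it remains to bound the expected penalized maximum of $G$ on each sphere.

In (6), $K_\theta-K=o(\delta)$. Integrating over $V/\delta$ gives, uniformly on the net,

$$
d\,\mathbb E(G(x)-G(x'))^2\le\mathsf D(\|x-x'\|^2)+o(1),\qquad\mathsf D(2t)=2\int_0^tq.\tag{20}
$$

To identify $\mathsf D$, let $\phi(v)=\mathbb P(v\le K/\delta)$, and let $K^\circ$ be the difference of two independent copies of $K/\delta$. Then

$$
\int(\phi(v+y)-\phi(v))^2dv=\mathbb E|y+K^\circ|-\mathbb E|K^\circ|.
$$

Average over $y\sim N(0,2t)$, multiply by $f(0)$, and differentiate in $t$.

**A Convexity Property of the Ramp.**

**Lemma 4.** *On $0<t\le t_c$, $z_t$ is an increasing and strictly convex function of $q(t)$.*

*Proof.* We first show that $E=J^{-1/2}$ is strictly concave. At width zero, $E$ is proportional to $t^{3/4}$. Otherwise put $y=\gamma^2/(4\delta^2t)$ and $B=y/(e^y-1)$. Differentiation gives $tE'/E=1/4+B/2$ and

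$$
-16t^2E''/E=3+12B(1-B)-8yB .
$$

The inequality $u\coth u\le1+u^2/3$ gives $1-B\ge y/2-y^2/12$. The right side is thus at least $3-(2y^2+y^3)/(e^y-1)$. This is positive because

$$
3(e^y-1)-2y^2-y^3\ge\tfrac y8\big\{(y-3)^2(y+2)+6-y\big\}>0 .
$$

Since $dq/d\sqrt J=1/E'$, the function $q$ is increasing and strictly concave in $\sqrt J$. Also, $\sqrt J=\chi_2(z_t)^{-1/2}$ is increasing and concave in $z_t$, because $\chi_3^2\le\chi_2\chi_4$. Compose these maps and invert. ∎

**Hierarchical Comparison.** Choose $t_c=t_0>\dots>t_k>0$. Write $q_j=q(t_j)$ and $z_j=z_{t_j}$, and let $\Delta$ denote backward differences. By Lemma 4, the numbers $m_j=\Delta z_j/\Delta q_j$ are positive and strictly increasing.

Consider the tree with leaves $\alpha\in\mathbb N^k$. Give the children of each vertex at depth $j-1$ the points of an independent Poisson process of intensity $e^{-dm_ju}du$. Let $U_\alpha$ be the sum along the path to $\alpha$.

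Suppose $X_\alpha$ is a function of independent marks along that path, identically distributed within each depth. Define $X_k=X$ and $X_{j-1}=(dm_j)^{-1}\log\mathbb E_je^{dm_jX_j}$, where $\mathbb E_j$ integrates the mark at depth $j$. Then

$$
\mathbb E\max_\alpha(U_\alpha+X_\alpha)=\mathbb E\max_\alpha U_\alpha+\mathbb EX_0.\tag{21}
$$

Indeed, adding iid marks translates such a Poisson process by the displayed logarithmic moment. The remaining maximum is an independent Gumbel variable. It has an exponential moment of order $dm_{j-1}<dm_j$, so the step can be repeated.

Fix a sphere $\|x\|^2=r$. Take independent centered Gaussian tree processes $h_\alpha\in\mathbb R^d$ and $y_\alpha,y'_\alpha\in\mathbb R$. When two leaves have their last common ancestor at depth $l$, the respective covariances are

$$
\frac{q_l}dI,\qquad\frac{r(q_l-q_0)}d,\qquad\frac1d\sum_{j=1}^lt_{j-1}\Delta q_j .
$$

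Let $e_x$ be iid $N(0,\iota/d)$, with $\iota=2\int_0^{t_k}tJ(t)\,dt$. For every $v\ge0$,

$$
\mathsf D(v)-q_lv\le2\int_0^{t_l}tJ(t)\,dt\le2\sum_{j>l}t_{j-1}\Delta q_j+\iota .
$$

By (20), the increment variances of $G(x)+y_\alpha$ are therefore at most those of $h_\alpha^\top x+y'_\alpha+e_x$ for large $n$. The Sudakov–Fernique inequality states that, for Gaussian processes with equal means, such domination orders the expected maxima. Apply it conditionally on $U$, with common mean $U_\alpha-\frac12x^\top Ax$.

In (21), the process $y$ contributes $rz_k/2$, and $y'$ contributes $\frac12\sum_jt_{j-1}\Delta z_j$. On the sphere,

$$
h^\top x-\tfrac12x^\top Ax\le\tfrac12rz_k+\tfrac12h^\top(A+z_k)^{-1}h .
$$

The Gaussian integral at depth $j$ replaces $z_j$ by $z_{j-1}$ in this quadratic form. It also adds

$$
\frac1{2dm_j}\log\frac{\det(A+z_j)}{\det(A+z_{j-1})}\le\tfrac12\Delta q_j\,\chi_1(z_{j-1}).
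$$

The two terms $rz_k/2$ cancel, and $z_0=0$. The expected penalized maximum of $G$ is thus at most

$$
\tfrac12q_0\chi_1(0)+\tfrac12\sum_j\{\Delta q_j\,\chi_1(z_{j-1})+t_{j-1}\Delta z_j\}+\sqrt{2\iota\log|\mathcal N|/d}.
$$

Refine the grid on $[t_k,t_c]$. Integration by parts and monotonicity of $z_t$ show that the first two terms have limit at most $\mathfrak m(A)$. Letting $t_k\to0$ removes the last term and proves (19).

**An Iteration That Attains the Bound.** Let $Q(t)=q(t)$ for $t\le t_c$. Continue $Q$ along its tangent line until it vanishes, at time $T$. Then $-Q'=\max\{J,1/\chi_2(0)\}$, and $p=Q/q$ is nonincreasing with values in $[0,1]$.

Fix a large integer $m$, and now put $h=T/m$ and $t_j=T-jh$. For $1\le j<m$, let $\Delta_j=Q(t_j)-Q(t_{j-1})$, and define $z_j\ge0$ by

$$
\Delta_j\chi_2(z_j)=h.\tag{22}
$$

This is possible because $\Delta_j\ge h/\chi_2(0)$.

Let $Z$ be the standard Gaussian matrix of Section 4. Draw independent uniform variables $\omega_i\in[0,1]$, and start with $b^0=u^0=0$ in $\mathbb R^n$. For $j=1,\dots,m-1$, perform these steps.

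1. Set $u_i^j=\mathbf 1\{\omega_i\le p(t_j)\}\,k_{t_j}(V_i/\delta+b_i^{j-1})$. Orthonormalize $u^j-u^{j-1}$ against $a_1,\dots,a_{j-1}$ to obtain $a_j$.
2. Form $g_j$ from $Z^\top a_j$ by replacing its components along $v_1,\dots,v_{j-1}$ with fresh standard normals. Orthonormalize $(A+z_j)^{-1}g_j$ against these vectors to obtain $v_j$.
3. Form $\xi_j$ from $Zv_j$ by replacing its components along $a_1,\dots,a_j$ with fresh standard normals. Set $b^j=b^{j-1}+\sqrt h\,\xi_j$.

If an orthonormalization degenerates, use any admissible unit vector. Return $x=\sqrt h\sum_jv_j$.

Given the history, $Z$ is standard Gaussian between the orthogonal complements of the directions already queried. By induction, all $g_j$ and $\xi_j$ are independent standard Gaussian vectors, independent of $(V_i,\omega_i)_i$. In particular, the rows $(V_i,\omega_i,b_i^1,b_i^2,\dots)$ are exactly iid.

The heat equation makes $k_{t_j}(V_i/\delta+b_i^{j-1})$ a martingale in $j$. Hence

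$$
\mathbb E\,u_i^ju_i^l=\delta\{Q(t_j)+o(1)\}\qquad(j\le l).\tag{23}
$$

The entries are bounded and $n\delta\to\infty$. The vectors $(u^j-u^{j-1})/\sqrt{n\delta\Delta_j}$ are therefore asymptotically orthonormal. Since $d\to\infty$, so are the vectors $(A+z_j)^{-1}g_j/\sqrt{d\chi_2(z_j)}$. For $l\le j$, it follows that

$$
a_l^\top Zv_j=g_l^\top v_j=\sqrt d\,\Big\{\mathbf 1_{l=j}\frac{\chi_1(z_j)}{\sqrt{\chi_2(z_j)}}+o_p(1)\Big\},\qquad a_l^\top\xi_j=O_p(1).
$$

Now use $Zv_j=\xi_j+\sum_{l\le j}a_l(a_l^\top Zv_j-a_l^\top\xi_j)$ and (22). Uniformly in $i$,

$$
\theta^\top N_i=\delta b_i^{m-1}+\rho_0D_i+o_p(\rho_0),\qquad D_i=\sum_j\chi_1(z_j)(u_i^j-u_i^{j-1}).
$$

The same laws of large numbers give

$$
x^\top Ax=\sum_j\{\Delta_j\chi_1(z_j)-hz_j\}+o_p(1).
$$

They also show that $\|\theta\|^2$ is within $o_p(\rho_0)$ of a deterministic number and, using (4), that $\theta^\top\beta=o_p(\delta)$. Thus $K_\theta=K+c_n+o_p(\rho_0)$ for a deterministic $c_n=\varepsilon\|\theta\|^2/2+o_p(\rho_0)$.

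Fix $\eta>0$. By monotonicity, with probability tending to one, every training loss is at most

$$
\mathbb P_\Theta\big(V_i+\delta b_i^{m-1}+\rho_0(D_i-\eta)\le K+c_n\big).
$$

These bounds are iid. Their differences from $\ell_{w^\star}(S_i)$ have second moment $O(\delta)$. The average difference is therefore within $O_p(\rho_0/\sqrt d)$ of its mean.

Without the term $\rho_0(D_i-\eta)$, that mean equals $\frac12\rho_0x^\top Ax+o_p(\rho_0)$, by the expansion used for (7). To restore the term, first integrate over $\xi_{m-1,i}$, on which $D_i$ does not depend. This smooths the loss, giving derivative $-k_h$ in the scaled margin. Taylor expansion and the martingale calculation in (23) then give the change

$$
-\rho_0\Big\{\sum_j\Delta_j\chi_1(z_j)-\eta f(0)+o(1)\Big\}.
$$

The second-order error is $O(\kappa^2\delta)=o(\rho_0)$. Since $\eta$ is arbitrary,

$$
\frac{R_n(w^\star)-R_n(w(\theta))}{\rho_0}\ge\frac12\sum_j\{hz_j+\Delta_j\chi_1(z_j)\}-o_p(1).
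$$

The sum is at least $\int_h^T\min_{z\ge0}\{z-Q'(t)\chi_1(z)\}\,dt$. The part of this integral over $[t_c,T]$ equals $q(t_c)\chi_1(0)=\int_{t_c}^\infty J(t)\chi_1(0)\,dt$. Consequently,

$$
\frac{R_n(w^\star)-R_n(w(\theta))}{\rho_0}\ge\mathfrak m(A)-Ch^{1/4}-o_p(1).\tag{24}
$$

By (13), empirical minimizers have $\widehat x=O_p(1)$. Equations (17), (19) and (24) prove the first assertion.

**Location of the Minimizer.** Fix a symmetric $M$ of bounded norm. Apply (19) to $A-sM$ and evaluate at $\widehat x$. For small $s$,

$$
\tfrac s2\,\widehat x^\top M\widehat x\le\mathfrak m(A-sM)-\mathfrak m(A)+o_p(1).
$$

Bound $\mathfrak m(A-sM)$ from above by using the minimizers $z_t$ for $A$. The resolvent expansion gives

$$
\mathfrak m(A-sM)-\mathfrak m(A)\le\frac s{2d}\int_0^\infty J(t)\operatorname{tr}[M(A+z_t)^{-2}]\,dt+O(s^2).
$$

Take both signs of $s$ and let $s\to0$. This identifies $\widehat x^\top M\widehat x$ up to $o_p(1)$. Undoing the scaling gives (10), and (7) gives the excess risk. ∎

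## 6 Proof of Theorem 3

Suppose first that $\mu$ and $\Sigma$ are known. By (5), $w^\star$ is proportional to $(I+a\Sigma)^{-1}\mu$ for some $a\ge0$, so it can be found by a one-dimensional search. The iteration of Section 5 then takes a number of steps depending only on $\eta$ and $C_0$. By (24) and Theorem 2, its tolerance is at most $\eta\mathcal M$ with probability tending to one.

For unknown parameters, we transform the data into a Gaussian sample whose parameters are known. Let $\widehat\mu,\widehat\Sigma$ be the sample mean and covariance. Let $\zeta,\Omega$ be those of an independent standard Gaussian sample of the same size. Set

$$
S_i'=\widehat\mu+\widehat\Sigma^{1/2}\big\{\zeta+\Omega^{1/2}\widehat\Sigma^{-1/2}(S_i-\widehat\mu)\big\}.
$$

The whitened, centered data form a uniformly distributed orthogonal frame, independent of $(\widehat\mu,\widehat\Sigma)$. Conditionally on these two statistics, the $S_i'$ are therefore exactly iid $N(\widehat\mu,\widehat\Sigma)$. With probability tending to one, this law satisfies our assumptions with a larger constant. Run the iteration on $(S_i')$, and call its output $\widetilde w$.

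Here $\rho_0\asymp\delta^2$ and $\sqrt{d/n}\asymp\delta^{3/2}$. Standard Gaussian covariance bounds give $S_i'=MS_i+b$, with $\|M-I\|+\|b\|=O_p(\delta^{3/2})$. They also show that the difference of the two population risks is $O_p(\delta^{3/2})$-Lipschitz on the sphere. By Lemma 1, the two population minimizers are $o_p(\delta)$ apart. Hence $\widetilde w-w^\star=O_p(\delta)$.

Let $R_n'$ be the empirical risk of the transformed sample. The event $w^\top S'\le\Theta$ is a halfspace in $S$ whose parameters differ by $o_p(\delta)$ from those of $w^\top S\le\Theta$. Apply (18) at width zero. Uniformly for $\|w-w^\star\|\le L\delta$, the difference $R_n'(w)-R_n(w)$ is within $o_p(\rho_0)$ of the difference of the corresponding $P$-probabilities.

That population difference is $O_p(\delta^{3/2})$-Lipschitz in $w$. Thus $R_n'-R_n$ is constant on this neighborhood up to $o_p(\rho_0)$. The minimizers of $R_n$ are also within $O_p(\delta)$ of $w^\star$, so the tolerance of $\widetilde w$ transfers from $R_n'$ to $R_n$. Decreasing $\eta$ by a constant factor completes the proof. ∎

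## 7 Efficiency Separation

**Corollary 1 (Flat Tail).** *Assume (2), with $\Sigma=\operatorname{diag}(\sigma^2,\tau^2I_k)$, $\mu$ along the first coordinate, and $C\le\tau^2k\le n$ for a sufficiently large $C$. Every empirical minimizer satisfies*

$$
\mathbb E\,\mathcal E(\widehat w)\asymp\min\left\{\frac{\tau^2k}{n\gamma},\ \Big(\frac{\tau k}n\Big)^{2/3},\ \sqrt{\frac{\tau^2k}n}\right\}.
$$

*Its ratio to the expected excess risk of the normalized signed mean has order*

$$
\min\left\{\frac1\gamma,\ \Big(\frac n{\tau^4k}\Big)^{1/3},\ \sqrt{\frac n{\tau^2k}}\right\}.
$$

*Proof.* By (5), $w^\star=\mu/\|\mu\|$, so all $\lambda_j$ equal $\tau^2$. Thus $F(s)\asymp\min\{\tau^2k/(ns),(\tau k/n)^{2/3}\}$. Solving (1) gives the first display for $\rho$, and $c\tau^2k/n\le\rho\le1$, so the $1/n$ terms in Theorem 1 are absorbed. The tail of the signed mean is $N(0,\tau^2I_k/n)$. By Lemma 1, its normalization has expected excess risk of order $\tau^2k/n$. ∎

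The first entry is the order found in [1]. The other two show where its divergence at small $\gamma$ stops. They exchange roles at $k\asymp n\tau^2$, which can be far below $k\asymp n$.

**Corollary 2 (Polynomial Spectra).** *Assume (2), $\gamma=0$ and $d\ge n$. Suppose the eigenvalues of $\Sigma$ have order $j^{-\alpha}$, with $\alpha>1$. For large $n$, with constants that also depend on this decay, every minimizer of the robust training error satisfies*

$$
\mathbb E\,\mathcal E(\widehat w)\asymp\begin{cases}n^{-\alpha/(1+\alpha)},&1<\alpha<2,\\ n^{-2/3}\log n,&\alpha=2,\\ n^{-2/3},&\alpha>2.\end{cases}
$$

*Proof.* Interlacing gives $\lambda_j\asymp j^{-\alpha}$. The two entries in (1) cross at $j_\star\asymp(n\rho^3)^{-1/(2\alpha-1)}$. The terms beyond $j_\star$ contribute at most a constant multiple of those before it. Hence

$$
\rho\asymp n^{-2/3}\sum_{j\le j_\star}j^{-(1+\alpha)/3}.
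$$

For $\alpha<2$, this gives $j_\star\asymp n^{1/(1+\alpha)}$. The sum is logarithmic at $\alpha=2$ and bounded for $\alpha>2$. Apply Theorem 1. ∎

## 8 Discussion

For a window of fixed width, equation (1) depends on the spectrum, up to constants, only through its trace. As the window closes, the rank of each eigenvalue matters as well. Two covariances with the same trace can then produce different learning exponents.

Theorem 1 determines the order for every spectrum with $\rho\le1$. Theorem 2 determines constants only under (8). Constants remain open for widely spread spectra and at the crossover $k\asymp n\tau^2$. The algorithm is accurate at the scale of the excess risk, and we do not claim that it finds an exact minimizer. Both constructions use Gaussian conditioning, so other feature distributions would need a further argument.
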